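# Collaborative Top-$m$ Arm Identification with Few Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karpov and Zhang showed that $K$ agents can find the top $m$ of $n$ arms with near-linear speedup using $\tilde\Theta(K+m)$ communication if they share one environment, and $\tilde\Theta(nK)$ if their environments are arbitrary. We study $d$ environments with unknown membership, and more generally local means of rank $d$. For every $\beta\le K$ we obtain speedup $\tilde\Omega(\beta)$ with communication $\tilde O(d(n+K)+n\sqrt\beta)$. For $d\ge2$, every algorithm must pay the first term. The second is necessary whenever the coordinator schedules the pulls, even if all but two agents are identical. On such instances we also prove that *every* algorithm with near-linear speedup needs $\tilde\Omega(nK^{1/3})$ bits.

## 1 Introduction

Agents that learn together seldom see identical data, but their data are seldom unrelated. Devices sit in a few regions, and users have a few kinds of taste. Karpov and Zhang (2023) determined the communication cost of top-$m$ arm identification at the two extremes: it is $\tilde\Theta(K+m)$ for IID data and $\tilde\Theta(nK)$ for arbitrary non-IID data. At both extremes, speedup costs essentially nothing beyond contacting the agents. This paper asks what happens in between:

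> *How much communication does speedup require if the agents face only a few different environments, and nobody knows who faces which?*

With $d$ environments, a natural guess is about $d(n+K)$, which bounds the number of parameters of the instance. The guess turns out to be right for slow algorithms and wrong by a polynomial factor for fast ones.

**The Model.** There are $K\ge2$ agents, a coordinator and a time horizon $T$. An agent makes at most one pull per time step. Its actions depend on its own rewards, the messages it has received, and a shared random string. After each round, every agent exchanges messages with the coordinator over a private link. Messages are nonempty and self-delimiting, and round lengths are either fixed in advance or announced in the messages. The communication cost is the worst-case total length of all messages. A *word* has $O(\log(nKT))$ bits, and tildes hide factors polylogarithmic in $nKT$.

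An algorithm is *coordinator-directed* if the pulls of an agent in each round are determined by the random string and the earlier messages on its link. The non-IID algorithm of Karpov and Zhang is coordinator-directed, and so is ours. Their IID algorithm is not.

**Top-$m$ Arm Identification.** There are $n\ge2m$ arms. When agent $k$ pulls arm $i$, it receives an independent reward in $[0,1]$ with mean $M_{ik}$. The coordinator must output the $m$ arms with the largest global means $\mu_i=\frac1K\sum_kM_{ik}$. Writing $\mu_{[j]}$ for the $j$-th largest global mean, set
$$\Delta_i=\max\{\mu_i-\mu_{[m+1]},\ \mu_{[m]}-\mu_i\},\qquad H=\sum_i\Delta_i^{-2}.$$

**Speedup.** An algorithm has speedup $\beta$ on a class of instances if it is correct with probability $0.99$ on each instance in the class with $H\le\beta T$. Our upper bound allows an additive polylogarithmic term in $T$. This term does not affect our lower bounds, whose horizons are polynomial in $nK$.

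**Low-Rank Data.** The *rank* of an instance is the rank of the $n\times K$ matrix $M$. IID data have rank at most one, and $d$ environments give rank at most $d$. We assume nothing about the sizes of the groups, their separation, or the incoherence of $M$.

**Our Results.** Let $1\le\beta\le K$ and $d\le\min\{n,K\}$.

- On instances of rank at most $d$, speedup $\tilde\Omega(\beta)$ is achievable with $\tilde O(d(n+K)+n\sqrt\beta)$ bits (Theorem 1).
- For $d\ge2$, every algorithm needs $\tilde\Omega(d(n+K))$ bits, whatever its speedup (Theorem 7).
- Suppose that all but two agents are identical, so that the rank is at most three. Speedup $\beta$ then needs $\Omega(n\sqrt\beta)$ bits for coordinator-directed algorithms, and $\tilde\Omega(n(\beta^2/K)^{1/3})$ bits for arbitrary algorithms (Theorem 8).

For $d\ge3$, the complexity of coordinator-directed algorithms is therefore
$$\tilde\Theta\big(d(n+K)+n\sqrt\beta\big).$$
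The same formula holds for arbitrary algorithms whenever the first term dominates, in particular for $d\ge\sqrt\beta$.

For example, take $n\ge K$ and three environments. Without speedup the cost is $\tilde\Theta(n)$. With near-linear speedup it lies between $\tilde\Omega(nK^{1/3})$ and $\tilde O(n\sqrt K)$. We do not close this gap for arbitrary algorithms.

### 1.1 Related Work

Hillel et al. (2013), Tao, Zhang and Zhou (2019), and Karpov, Zhang and Zhou (2020) study the number of rounds for IID data. Réda, Vakili and Kaufmann (2022) and Karpov and Zhang (2024) treat heterogeneous agents and also count rounds. Yash, Karamchandani and Ghosh (2025) consider unknown clusters of agents, but they seek each agent's own best arm and assume that the clusters are separated. To our knowledge, the best previous bound for our problem at near-linear speedup was the general $\tilde O(nK)$, even for three environments.

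The closest phenomenon we know is the tradeoff between samples and communication in two-party distribution testing, due to Andoni, Malkin and Nosatzki (2018). There, too, more samples permit shorter sketches, although the parties do not choose what to sample.

Our algorithm combines sketched low-rank approximation (Sarlós 2006), leverage-score regression (Drineas, Mahoney and Muthukrishnan 2006), uniform row sampling (Cohen et al. 2015), and accept/reject elimination (Bubeck, Wang and Viswanathan 2013). Its test uses the level-set and precision-sampling ideas of Indyk and Woodruff (2005) and Andoni, Krauthgamer and Onak (2011).

Our main lower bound isolates one link, as in Phillips, Verbin and Zhang (2012). It builds on the arguments for disjointness and Gap-$\ell_\infty$ (Razborov 1992; Bar-Yossef et al. 2004), and on the use of bounded likelihood ratios by Braverman et al. (2016).

## 2 Learning with Low-Rank Data

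### 2.1 The Algorithm

The algorithm has two phases. In the first, the coordinator learns a prediction $P_i$ of every row $M_i$. In the second, it eliminates arms. It estimates each $\mu_i$ by sampling agents and correcting the average of $P_i$.

The difficulty is to know which predictions are good, because the error of a row may be concentrated at a single agent. We detect such errors with sketches, which are short once a crude prediction $P^0$ has been subtracted.

We use the parameters
$$L=\lceil c_0\ln(nK)\rceil,\quad \tau=\frac{T}{c_1L^4},\quad \ell=c_2d,\quad C=d(n+K)+n\sqrt\beta,\quad \kappa^2=\frac{C}{\beta\tau}.$$
The integer $c_2\ge20$ comes from Lemma 13, and $c_0,c_1,c_3$ are sufficiently large constants.

To *measure an arm at intensity $\lambda$*, an agent pulls it $\mathrm{Poisson}(\lambda)$ times, rounds each reward to $\{0,1\}$ without bias, and divides the sum by $\lambda$. The result is unbiased and has variance at most $1/\lambda$. All measurements are independent. Agents transmit the underlying integer counts, or signed sums of them, so each number fits in a word.

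**Algorithm 1: Collab-Top-$m$-LowRank**

1. Every agent measures every arm at intensity $\tau/n$, giving a matrix $\hat M$. For a shared uniform $\Phi\in\{\pm1\}^{\ell\times n}$, each agent sends its column of $\Phi\hat M$. Set $P^0\gets$ Regress(row space of $\Phi\hat M$).
2. Set $U\gets[n]$. Repeat the following $L$ times, or until $U$ is empty.
   - The coordinator announces $\ell$ *anchors*, drawn independently and uniformly from $U$. Every agent measures each anchor at intensity $\tau/\ell$ and reports the results.
   - Set $P'\gets$ Regress(span of the $\ell$ measured rows).
   - For each $i\in U$ that passes Test$(P')$, set $P_i\gets P_i'$ and remove $i$ from $U$.
3. Set $S\gets[n]$ and $m'\gets m$. While $0<m'<|S|$, do the following.
   - Put $s=|S|$, $\rho=\min\{1,C/(sK)\}$ and $\varepsilon^2=c_3L^3s/(\beta\tau)$.
   - The coordinator selects each $(i,k)\in S\times[K]$ independently with probability $\rho$, and requests a measurement $X_{ik}$ at intensity $\tau/(s\rho)$. It computes
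   $$\frac1K\sum_kP_{ik}+\frac1{K\rho}\sum_{k:\,(i,k)\text{ selected}}(X_{ik}-P_{ik}).\tag{1}$$
   Let $\hat\mu_i$ be the median of $L$ independent repetitions.
   - Let $\hat\mu_{(j)}$ be the $j$-th largest estimate in $S$. Accept $i$ if $\hat\mu_i>\hat\mu_{(m'+1)}+2\varepsilon$, and reject it if $\hat\mu_i<\hat\mu_{(m')}-2\varepsilon$. Remove these arms from $S$, and subtract the number accepted from $m'$.
4. Output the accepted arms, together with $S$ if $m'=|S|$.

**Algorithm 2: Regress$(V)$**, for a subspace $V\subseteq\mathbb R^K$

1. Let $v_1,\dots,v_K$ be the rows of a matrix whose columns are an orthonormal basis of $V$. Send $\rho_k=\min\{1,\lceil1+nL\|v_k\|^2\rceil/n\}$ to agent $k$.
2. Agent $k$ selects each arm $i$ independently with probability $\rho_k$, and reports a measurement $X_{ik}$ at intensity $\tau/(n\rho_k)$.
3. For each arm $i$, return a vector $z\in V$ minimizing $\sum_{k:\,(i,k)\text{ selected}}(X_{ik}-z_k)^2/\rho_k$.

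**Algorithm 3: Test$(P')$.** For each level $j=1,2,4,\dots,2^{\lceil\log_2K\rceil}$:

1. Select each pair in $[n]\times[K]$ independently with probability $\min\{1,Lj/K\}$, using the shared string.
2. For each selected pair, agent $k$ computes the median $X_{ik}$ of $L$ measurements at intensity $\tau/n+1/(j\kappa^2)$.
3. The coordinator obtains values $\tilde X_{ik}$ within $\kappa\sqrt j$ of these medians by Lemma 14, using $P^0$ as its guess.
4. Arm $i$ fails if $|\tilde X_{ik}-P'_{ik}|>(L+3)\kappa\sqrt j$ for some selected pair $(i,k)$.

An arm passes if it fails at no level. Algorithm 1 aborts if $U$ is nonempty after Step 2, or if it is about to exceed the bounds below.

### 2.2 The Analysis

**Theorem 1.** *There is a constant $c$ such that the following holds. If $M$ has rank at most $d$ and $T\ge c(1+H/\beta)\log^7(nK)$, then Algorithm 1 returns the top $m$ arms with probability at least $0.99$. It uses at most $T$ time steps and*
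$$O\big((d(n+K)+n\sqrt\beta)\log^4(nK)\big)$$
*words of communication.*

We write *w.h.p.* for events with failure probability $\mathrm{poly}(n,K,L)\,e^{-\Omega(L)}$. For large $c_0$, all of them hold together with probability at least $0.999$. The hidden constants in the following lemmas do not depend on $c_0$ or $c_1$.

**Correctness.** The first two lemmas are proved in Appendix A.

**Lemma 2.** *Let $P'$ be the output of* Regress$(V)$. *There is an event $\mathcal E$, holding w.h.p., such that for every arm $i$,*
$$\mathbb E\big[\|P'_i-M_i\|^2\,\mathbf 1_{\mathcal E}\big]\le5\,\mathrm{dist}(M_i,V)^2+4n\dim(V)/\tau.$$

**Lemma 3.** *With probability at least $0.996$, $\|P^0-M\|_F^2=O(n^2K/\tau)$.*

The next lemma describes the test. It does not use the rank assumption.

**Lemma 4.** *W.h.p., every arm that passes* Test$(P')$ *satisfies $\|P'_i-M_i\|^2=O(L^3K\kappa^2)$. An arm with $\|P'_i-M_i\|^2\le50c_2K\kappa^2$ passes with probability at least $0.9$.*

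*Proof.* By Chebyshev's inequality and the use of medians, w.h.p. every selected pair at level $j$ satisfies
$$|X_{ik}-M_{ik}|\le2\min\{\sqrt{n/\tau},\ \kappa\sqrt j\}.\tag{2}$$
Hence $|\tilde X_{ik}-M_{ik}|\le3\kappa\sqrt j$. Let $r=P'_i-M_i$.

If at least $K/j$ entries have $|r_k|>(L+6)\kappa\sqrt j$, then w.h.p. one is selected at level $j$, and the arm fails. A passing arm thus has fewer than $K/j$ such entries at each level, and none at the last. Grouping entries by size gives
$$\|r\|^2\le(L+6)^2\kappa^2\Big(K+\sum_j2j\cdot\frac Kj\Big)=O(L^3K\kappa^2).$$

Conversely, a failure requires a selected entry with $|r_k|>L\kappa\sqrt j$. If $\|r\|^2\le50c_2K\kappa^2$, the expected number of such entries is at most
$$\sum_j\frac{Lj}K\cdot\frac{\|r\|^2}{L^2\kappa^2j}\le\frac{50c_2(2+\log_2K)}L\le0.05.\qquad\square$$

**Lemma 5.** *W.h.p., Step 2 ends with $U=\emptyset$, and $\|P_i-M_i\|^2=O(L^3K\kappa^2)$ for all $i$.*

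*Proof.* Consider one iteration, with anchors $i_1,\dots,i_\ell$. Let $i_0$ be a further independent uniform element of $U$. Stack the rows $M_{i_0},\dots,M_{i_\ell}$ into a matrix, and let $\Pi$ be the orthogonal projection onto its column space.

The trace of $\Pi$ is at most $d$, so exchangeability gives $\mathbb E\,\Pi_{00}\le d/(\ell+1)\le1/20$. Thus $\Pi_{00}\le1/2$ with probability at least $0.9$. In that case, since $\Pi$ fixes the stacked matrix and $\Pi^2=\Pi$,
$$M_{i_0}=\sum_{a\ge1}\frac{\Pi_{0a}}{1-\Pi_{00}}M_{i_a},\qquad\sum_{a\ge1}\Big(\frac{\Pi_{0a}}{1-\Pi_{00}}\Big)^2=\frac{\Pi_{00}}{1-\Pi_{00}}\le1.$$
Applying the same coefficients to the measured rows shows that their span $V$ satisfies $\mathbb E\,\mathrm{dist}(M_{i_0},V)^2\le K\ell/\tau$.

The bound in Lemma 2 is then, in expectation, at most $5\ell(n+K)/\tau\le5c_2K\kappa^2$. By Markov's inequality and Lemma 4, $i_0$ passes with overall probability at least $1/2$. Each iteration therefore halves $\mathbb E|U|$, and $U$ remains nonempty with probability at most $n2^{-L}$. The error bound follows from Lemma 4. $\square$

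Now consider Step 3. The estimate (1) is unbiased. By Lemma 5, its variance is at most
$$\frac{(1/\rho-1)\|P_i-M_i\|^2}{K^2}+\frac s{K\tau}=O\Big(\frac{L^3\kappa^2s}C\Big)+\frac s{K\tau}=O\Big(\frac{L^3s}{\beta\tau}\Big).$$
So w.h.p. all the medians, and hence all their order statistics, have error at most $\varepsilon$.

By induction, every decision is correct and $S$ contains exactly $m'$ top arms. Every arm with $\Delta_i>4\varepsilon$ is decided. At most $16\varepsilon^2H$ arms therefore remain, which is at most $s/2$ by the assumption on $T$. The loop ends within $\log_2n$ iterations, with the correct answer.

**Communication Cost.** Condition on the bound in Lemma 3. By (2), at each level of Test,
$$(X_{ik}-P^0_{ik})^2\le2(M_{ik}-P^0_{ik})^2+8n/\tau.$$
The right side, summed over the pairs selected at level $j$, has expectation $O(Ljn^2/\tau)$. By Lemma 14, the cost of the level is w.h.p. bounded by a quantity of expectation
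$$O\Big(LK+\frac{L^2n^2}{\tau\kappa^2}\Big)=O\Big(LK+\frac{L^2n^2\beta}C\Big)=O(L^2C).$$
The last equality is where $C\ge n\sqrt\beta$ is needed. There are $O(L^2)$ levels over all calls.

A call of Regress costs $O(K+\sum_kn\rho_k)=O(K+nL\ell)=O(LC)$ words in expectation. The sketch in Step 1 and each set of anchors cost $O(K\ell)=O(C)$. Each of the $O(L^2)$ repetitions in Step 3 costs $O(C)$ in expectation. By Markov's inequality, the total is $O(L^4C)$ except with probability $0.001$.

**Time Complexity.** By Chernoff bounds on the numbers of selected pairs, w.h.p. the total intensity at each agent is bounded as follows.

- The measurement of $\hat M$, and that of each set of anchors, takes $\tau$.
- A call of Regress takes $O(n\rho_k+L)\cdot\tau/(n\rho_k)=O(L\tau)$.
- A repetition in Step 3 takes $O(s\rho+L)\cdot\tau/(s\rho)=O(L\tau)$, since $s\rho\ge1$.
- A level of Test takes $L\tau+O(L^2(n/K+1)/\kappa^2)=O(L^2\tau)$, since $C\ge n+K$ and $\beta\le K$.

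As $\tau\ge1$, the Poisson numbers of pulls add up to $O(L^4\tau)$ time steps w.h.p. This is at most $T$ for large $c_1$. The total failure probability is at most $0.006$, which proves Theorem 1. $\square$

**Remark 6.** The rank need not be known. Run Steps 1 and 2 with $d=1,2,4,\dots$, capped at $\min\{n,K\}$, each time under the corresponding communication limit, until $U$ becomes empty. Lemma 4 holds for every guess, and Step 3 uses nothing else about $P$. This costs one more logarithmic factor in time and communication.

### 2.3 Communication Lower Bound

**Theorem 7.** *Let $2\le d\le\min\{n,K\}$. Top-$m$ arm identification on instances of rank at most $d$ needs $\Omega(d(n+K)/\log n)$ bits, even if every agent knows its local means.*

*Proof.* We adapt the reduction of Karpov and Zhang (2023). Suppose $K'\ge2$ agents hold vectors $X^k\in\{0,1\}^{n'}$ and must decide whether the vectors have a common one. In the coordinator model this needs $\Omega(n'K')$ bits for $K'=\Omega(\log n')$ (Braverman et al. 2013), and $\Omega(n')$ bits for all $K'\ge2$ (Razborov 1992).

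Let $n'\le n-m$. At each agent $k\le K'$, give arm $i\le n'$ the mean $X_i^k/2+i/(8nK)$, give a reference arm the mean $1/2-1/(4K')$, and give $m-1$ further arms the mean $1$. All other entries of $M$ are zero.

All gaps are at least $1/\mathrm{poly}(nK)$, and the reference arm is among the top $m$ exactly when there is no common one. The rank is at most $\min\{K',n'+1\}$. Taking $(n',K')=(n-m,d)$ and $(\lfloor d/2\rfloor,K)$ proves the theorem. $\square$

## 3 Learning with Two Atypical Agents

Call an instance *almost IID* if its rewards are Bernoulli and all but at most two agents have the same means.

**Theorem 8.** *Let $K\ge3$ and $1\le\beta\le K$. An algorithm with speedup $\beta$ on almost IID instances uses, at some horizon $T=\mathrm{poly}(nK)$,*

*(a) $\Omega(n\sqrt\beta)$ bits if it is coordinator-directed;*

*(b) $\Omega\big(n(\beta^2/K)^{1/3}/\log^{2/3}n\big)$ bits in general.*

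### 3.1 The Hard Instances

The intuition is as follows. A $1/G^2$ fraction of the arms are so close to the top that one agent's deviation on one of them changes the answer. The coordinator can name these arms to every agent, at about $n/G^2$ words per agent. It can instead check each agent against the majority by hashing. However, the deviation is only about $G$ times the sampling noise, so one hash value covers only about $G^2$ arms. We show that coordinator-directed algorithms cannot beat these two options.

Let $N=n-m$, and let $G\ge2$ be an integer chosen later. We will prove a bound of $\Omega(KN/G^2)$. Since every agent sends a message, we may assume $N\ge G^2$. Set
$$\eta=\frac1{4KG^2},\quad t=\frac1{16\eta^2}=K^2G^4,\quad\Delta=\frac{G\eta}{2K},\quad T=\Big\lceil\frac{10^5NK^4}\beta\Big\rceil,\quad Q=\frac Tt=O\Big(\frac{NK^2}{\beta G^4}\Big).$$

At every agent, $m-1$ arms have mean $1$, and a reference arm has mean $\frac12+\Delta$. The other $N$ arms are *ordinary*. They have independent *states* $x_i\in\{*,0,1,\dots,G\}$. State $*$ has probability $1/G^2$, and each other state has probability $(G-1)/G^2\ge1/(2G)$. Put $a(*)=0$, and $a(\xi)=\xi$ for the other states.

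- **Null instance.** At every agent other than agent 1, ordinary arm $i$ has mean $\frac12+a(x_i)\eta$. At agent 1 it has mean $\frac12$ if $x_i=*$, and mean $0$ otherwise.
- **Alternative $(i,k)$, for $k\ge2$.** Draw a null instance conditioned on $x_i=*$. Then raise the mean of arm $i$ at agent $k$ to $\frac12+G\eta$.

All these instances are almost IID. An unraised arm in state $*$ has global mean $\frac12$, and a raised arm has global mean $\frac12+2\Delta$. Every other ordinary arm has global mean at most $\frac12-\frac1{4K}$. Thus the reference arm is among the top $m$ under the null, but not under any alternative.

With probability at least $0.999$, at most $1000N/G^2$ unraised arms have state $*$. In that case
$$H\le\frac{1002N}{G^2\Delta^2}+16K^2n\le10^5NK^4\le\beta T.$$
The algorithm therefore errs with probability at most $0.011$ under the null and under each alternative.

### 3.2 The Analysis

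**Isolating One Link.** Let $Z\ge K$ be the communication cost, and put $B=100Z/(K-1)$. By averaging and Markov's inequality, some agent $k\ge2$ has a link transcript $\pi$ of at most $B$ bits with null probability at least $0.99$. Fix this agent. Let $\mathcal S$ be the event that $|\pi|\le B$ and the reference arm is output. Its null probability is at least $0.97$.

Condition on the random string, on agent $k$'s rewards from the nonordinary arms, and on the uniform variables that generate the other agents' rewards. We average over these at the end. Apart from the messages on link $k$, the rest of the system now depends only on $x$. Agent $k$ depends only on its reward tapes $W=(W_1,\dots,W_N)$ for the ordinary arms.

**Labels.** We generate the first $t$ bits of each tape through an intermediate label. The next lemma is proved in Appendix B.

**Lemma 9.** *There are distributions $\mathcal R_v$ on $\{0,1\}^t$, for $v\in\{-\frac12,0,\frac12,\dots,G+\frac12\}$, such that for each $a\in\{0,\dots,G\}$:*

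1. *$\mathrm{Ber}(\frac12+a\eta)^{\otimes t}=\frac18\mathcal R_{a-1/2}+\frac34\mathcal R_a+\frac18\mathcal R_{a+1/2}$.*
2. *For each prefix $w$, the ratio $\mathcal R_{a\pm1/2}(w)/\mathcal R_a(w)$ of prefix probabilities lies in $[0,3]$. It changes by $O(\eta)$ when a bit is appended to $w$.*

Draw a label $y_i$ equal to $a(x_i)-\frac12$, $a(x_i)$ or $a(x_i)+\frac12$, with probabilities $\frac18,\frac34,\frac18$. Draw the first $t$ bits of $W_i$ from $\mathcal R_{y_i}$, and its later bits independently with their true mean. Let $\nu$ be the law of $(x_i,y_i)$.

**Traces.** Let $J$ be the set of ordinary arms that agent $k$ pulls more than $t$ times, so that $|J|\le Q$. Let $\mathcal T$ be the set of *traces* $\omega=(\pi,J)$ that occur together with $\mathcal S$ with positive null probability. Define two indicators:

- $p_\pi(x)$ indicates that the rest of the system, when fed agent $k$'s messages in $\pi$, replies as in $\pi$ and outputs the reference arm.
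- $q_\omega(W)$ indicates that agent $k$, when fed the coordinator's messages in $\pi$, replies as in $\pi$ and exceeds $t$ pulls on exactly the ordinary arms in $J$.

The simulated run defining $q_\omega$ is stopped, with value zero, if it tries to exceed $T$ pulls in total or $t$ pulls on an ordinary arm outside $J$. A real run satisfies $\mathcal S$ with trace $\omega$ exactly when $p_\pi q_\omega=1$.

For fixed $\omega$, the simulated run is independent of $x$ given $(y,x_J)$. Write $\bar p=\mathbb E[p_\pi\mid y,x_J]$ and $\bar q=\mathbb E[q_\omega\mid y,x_J]$. Then
$$\sum_{\omega\in\mathcal T}\mathbb E[\bar p\bar q]\le1,\qquad\sum_{\omega\in\mathcal T}\mathbb E[\bar q]\le2^{B+1}.\tag{3}$$
The second bound holds because there are at most $2^{B+1}$ transcripts, and for given $\pi$ and $W$ at most one $J$ has $q_\omega=1$.

For $i\notin J$ and fixed $(\omega,y_{-i},x_J)$, define
$$f(\xi)=\mathbb E[p_\pi\mid x_i=\xi,y_{-i},x_J],\qquad h(v)=\mathbb E[q_\omega\mid y_i=v,y_{-i},x_J],$$
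and $\bar f(v)=\sum_\xi\nu(\xi\mid v)f(\xi)$. Thus $\bar f(y_i)=\bar p$ and $h(y_i)=\bar q$.

Let $\langle\cdot\rangle_i$ denote expectation over $(y_{-i},x_J)$, summed over all $\omega\in\mathcal T$ with $i\notin J$. Under alternative $(i,k)$, the state of arm $i$ is $*$ while its tape is generated from state $G$. Therefore
$$\Pr_{\rm null}[\mathcal S,\ i\notin J]=\Big\langle\sum_{\xi,v}\nu(\xi,v)f(\xi)h(v)\Big\rangle_i,\qquad\Pr_{(i,k)}[\text{error}]\ge\langle\min f\cdot\min h\rangle_i.\tag{4}$$

**Comparing the Null with an Alternative.** We measure the local variation of $f$ and $h$ by
$$\alpha=\sum_{\xi,v}\nu(\xi,v)h(v)\Big(\sqrt{f(\xi)}-\sqrt{\bar f(v)}\Big)^2,$$
$$\delta=\sum_{a=0}^G\Pr[y_i=a]\,\bar f(a)\sum_\pm\big|h(a\pm\tfrac12)-h(a)\big|.$$

**Lemma 10.** $\ \min f\cdot\min h\ge\frac12\sum_{\xi,v}\nu(\xi,v)f(\xi)h(v)-800G^2\alpha-6G\delta.$

*Proof.* View the support of $\nu$ as a connected bipartite graph on states and labels. Its degrees are at most three. Let $F$ be the maximum of $f(\xi)h(v)$ over its edges.

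Start from an edge attaining $F$, and add the other vertices one at a time, keeping the set connected. Track the product of the current minima of $f$ and $h$.

- Attaching a state $\xi$ to a label $v$ that has a present neighbor $\xi'$ lowers the product by at most $h(v)|f(\xi)-f(\xi')|$.
- Attaching a label $v$ to a state $\xi$ that has a present neighbor $v'$ lowers it by at most $f(\xi)|h(v)-h(v')|$.

States $*$ and $0$ have the same neighbors, so we never need to attach a label to $*$. Each vertex receives at most two attachments. Hence
$$\min f\cdot\min h\ge F-2\sum_{\text{edges}}h(v)|f(\xi)-\bar f(v)|-2\sum_{a=0}^Gf(a)\sum_\pm|h(a\pm\tfrac12)-h(a)|.$$

On each edge, both $hf$ and $h\bar f$ are at most $F$. Also
$$\sum_{\text{edges}}1/\nu(\xi,v)\le48G(G+1)+24G^2\le100G^2.$$
By Cauchy–Schwarz, the first sum is at most $20G\sqrt{F\alpha}$. The second is at most $3G\delta$, because $\Pr[y_i=a]\bar f(a)\ge\nu(a,a)f(a)\ge3f(a)/(8G)$.

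Finally, $40G\sqrt{F\alpha}\le F/2+800G^2\alpha$, and $F$ is at least the $\nu$-average of $fh$. $\square$

The next two lemmas show that short transcripts force $\alpha$ and $\delta$ to be small for a typical arm.

**Lemma 11.** $\ \sum_i\langle\alpha\rangle_i\le B+2.$

*Proof.* Fix $(\omega,y,x_J)$. The states outside $J$ are independent. Conditioning on $p_\pi=1$ changes their joint law by relative entropy $\ln(1/\bar p)$, which bounds the sum of the relative entropies of their marginals. Relative entropy dominates squared Hellinger distance. Using the function $f$ of each arm $i$, we obtain
$$\sum_{i\notin J}\sum_\xi\nu(\xi\mid y_i)\Big(\sqrt{f(\xi)}-\sqrt{\bar p}\Big)^2\le\bar p\ln(1/\bar p).$$
Thus $\sum_i\langle\alpha\rangle_i\le\sum_\omega\mathbb E[\bar p\bar q\ln(1/\bar p)]$. Now apply $\ln z\le\ln\Gamma+z/\Gamma$ with $\Gamma=2^{B+1}$, and use (3). $\square$

**Lemma 12.** *If $b\ge1$ and $|\mathcal T|\le e^b$, then $\sum_i\langle\delta\rangle_i=O(b+\sqrt{bQ})$.*

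*Proof.* We treat the two signs separately. For a fixed sign, the quantity to bound is
$$\Sigma=\sum_\omega\mathbb E\Big[\bar p\sum_{i\in I}\big|\bar q(y\pm\tfrac12e_i)-\bar q(y)\big|\Big],\qquad I=\{i\notin J:y_i\in\mathbb Z\}.$$

Fix $(\omega,y,x_J)$ and consider the simulated run. For $i\in I$, let $\Lambda_i$ be the likelihood ratio of $\mathcal R_{y_i\pm1/2}$ to $\mathcal R_{y_i}$ on the bits read from tape $i$. By a change of measure,
$$\bar q(y\pm\tfrac12e_i)-\bar q(y)=\mathbb E[q_\omega(\Lambda_i-1)\mid y,x_J].$$
Let $\sigma_i\in\{\pm1\}$ be the sign of this number. For $0<\lambda\le1/4$, put
$$Y=\prod_{i\in I}\big(1+\lambda\sigma_i(\Lambda_i-1)\big).$$

Each $\Lambda_i$ is a martingale along the run, and each pull changes at most one factor. Hence $Y$ has conditional mean one. By Lemma 9, $|\lambda(\Lambda_i-1)|\le1/2$. Since $\ln(1+z)\ge z-z^2$ on this range,
$$\lambda\sum_{i\in I}\sigma_i(\Lambda_i-1)\le\ln Y+\lambda^2\sum_{i\in I}(\Lambda_i-1)^2\le b+e^{-b}Y+\lambda^2\sum_{i\in I}(\Lambda_i-1)^2.$$

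Multiply by $\bar pq_\omega$, take expectations, and sum over $\omega$. The left side becomes $\lambda\Sigma$. The first two terms on the right contribute at most $b+1$.

In the last term, conditional independence lets us replace $\bar p$ by $p_\pi$. When $p_\pi q_\omega=1$, the simulated run is the real run. The term is thus at most $\lambda^2\,\mathbb E\sum_{i:y_i\in\mathbb Z}(\Lambda_i-1)^2$ in the real run, where $\Lambda_i$ is frozen after $t$ pulls of arm $i$.

Given $(x,y)$, each $\Lambda_i$ is a martingale that moves only when arm $i$ is pulled, and then by $O(\eta)$. This expectation is therefore $O(\eta^2T)=O(Q)$. We conclude that $\Sigma\le(b+1)/\lambda+O(\lambda Q)$. Take $\lambda=\min\{1/4,\sqrt{b/Q}\}$. $\square$

**Proof of Theorem 8.** Combine (4) with Lemmas 10–12. Average over the $N$ ordinary arms and over the randomness fixed earlier. Since $|J|\le Q$,
$$0.011\ge\frac12\Big(0.97-\frac QN\Big)-O\Big(\frac{G^2B+Gb+G\sqrt{bQ}}N\Big).$$
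Thus, for an absolute constant $\gamma\in(0,1)$,
$$Q+G^2B+Gb+G\sqrt{bQ}\ge\gamma N.\tag{5}$$

(a) For a coordinator-directed algorithm, $\pi$ determines $J$, so we may take $b=B+1$. Choose $G=\lceil c_4(K^2/\beta)^{1/4}\rceil$, with $c_4$ large enough that $Q\le\gamma N/2$. Then (5) gives $G^2B+G\sqrt{BN}=\Omega(N)$, and so $B=\Omega(N/G^2)$. Therefore $Z=\Omega(KN/G^2)=\Omega(n\sqrt\beta)$.

(b) In general there are at most $(N+1)^Q$ choices of $J$, so we may take $b=B+1+Q\ln n$. As $\sqrt{bQ}\le b+Q$, inequality (5) gives $G^2B+GQ\ln n=\Omega(N)$. Choose $G=\lceil c_5(K^2\ln n/\beta)^{1/3}\rceil$. Then $GQ\ln n=O(N/c_5^3)$, so for large $c_5$ we again have $B=\Omega(N/G^2)$. Substituting in $Z=\Omega(KN/G^2)$ gives the claim. $\square$

The two parts differ only in the cost of describing $J$. Whether agents can use this hidden choice to communicate polynomially less than $n\sqrt\beta$ remains open.

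## A Missing Details in Section 2.2

### A.1 Proof of Lemma 2

Fix an arm $i$. Let $\chi_k$ indicate that $(i,k)$ is selected, and put $A=\sum_k\chi_kv_kv_k^\top/\rho_k$, so that $\mathbb EA=I$. Terms with $\rho_k<1$ have norm at most $1/L$. The other terms are deterministic and can be split into pieces of norm at most $1/L$. By Lemma 15, w.h.p. $A\succeq I/2$ for every arm. Call this event $\mathcal E$.

Write $M_{ik}=\langle v_k,\theta\rangle+r_k$, where $r\perp V$ and $\|r\|=\mathrm{dist}(M_i,V)$. The least-squares coefficient vector is $\theta+A^{-1}g$, where
$$g=\sum_k\frac{\chi_k}{\rho_k}(r_k+X_{ik}-M_{ik})v_k.$$
The summands are independent, and $\mathbb Eg=\sum_kr_kv_k=0$. Hence
$$\mathbb E\|g\|^2\le\sum_k\|v_k\|^2\Big(r_k^2\Big(\frac1{\rho_k}-1\Big)+\frac n\tau\Big)\le\|r\|^2+\frac{n\dim V}\tau.$$
On $\mathcal E$ we have $\|P_i'-M_i\|^2\le\|r\|^2+4\|g\|^2$, which gives the lemma. $\square$

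### A.2 Proof of Lemma 3

Let the columns of $\Psi$ be an orthonormal basis of the column space of $M$, and let $E=\hat M-M$. By Lemma 13, with probability $0.999$ the least singular value of $\Phi\Psi$ is at least $\sqrt\ell/2$. In that case
$$\Psi(\Phi\Psi)^+\Phi\hat M=M+\Psi(\Phi\Psi)^+\Phi E.$$
The rows on the left lie in the row space $V$ of $\Phi\hat M$. Thus $\sum_i\mathrm{dist}(M_i,V)^2\le(4/\ell)\|\Phi E\|_F^2$.

Now $\mathbb E\|\Phi E\|_F^2=\ell\,\mathbb E\|E\|_F^2\le\ell n^2K/\tau$. Apply Markov's inequality, then Lemma 2 with $\dim V\le K$, and then Markov's inequality again. $\square$

## B Missing Details in Section 3.2

### B.1 Proof of Lemma 9

Let $\mathcal D_a=\mathrm{Ber}(\frac12+a\eta)^{\otimes t}$ for $-1\le a\le G+1$. All these means lie in $[\frac14,\frac34]$, so $\mathrm{KL}(\mathcal D_a\|\mathcal D_{a+1})\le16t\eta^2/3=1/3$. By Pinsker's inequality, the pointwise minimum of $\mathcal D_a$ and $\mathcal D_{a+1}$ has mass at least $1/2$. Normalize it to obtain $\mathcal R_{a+1/2}$, and define $\mathcal R_a$ by the identity in part 1.

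The densities $\phi_\pm=\mathcal R_{a\pm1/2}/\mathcal D_a$ lie in $[0,2]$. Hence
$$\phi=\mathcal R_a/\mathcal D_a=\tfrac43\big(1-(\phi_++\phi_-)/8\big)\in[\tfrac23,\tfrac43].$$
In particular, $\mathcal R_a$ is a probability distribution.

Flipping one bit multiplies $\mathcal D_{a\pm1}/\mathcal D_a$ by $1+O(\eta)$, so it changes $\phi_\pm$ and $\phi$ by $O(\eta)$. The ratio in part 2 equals
$$\mathbb E_{\mathcal D_a}[\phi_\pm\mid w]\,\big/\,\mathbb E_{\mathcal D_a}[\phi\mid w].$$
Since $\mathcal D_a$ is a product measure, appending a bit changes both expectations by $O(\eta)$. The numerator is at most $2$ and the denominator is at least $2/3$, which proves part 2. $\square$

## C Tools

**Lemma 13** (Vershynin 2012, Theorem 5.39). *There is a constant $c_2$ with the following property. If $\Psi$ has at most $d$ orthonormal columns and $\Phi$ is a uniform sign matrix with $\ell\ge c_2d$ rows, then the least singular value of $\Phi\Psi$ is at least $\sqrt\ell/2$ with probability at least $0.999$.*

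**Lemma 14** (Alon, Matias and Szegedy 1999; Charikar, Chen and Farach-Colton 2002). *Suppose an agent holds a vector $z$ of at most $n$ counts, scaled by a known factor, and the coordinator holds a guess $z'$. For $\theta>0$, with probability $1-ne^{-\Omega(L)}$ the coordinator learns every entry of $z$ within $\theta$ using $O(L(1+\|z-z'\|^2/\theta^2))$ words.*

Both cited sketches are linear, so the coordinator can subtract $z'$ itself. The first estimates $\|z-z'\|^2$ within a factor of two using $O(L)$ words. The coordinator then requests a CountSketch of depth $L$ and width $O(1+\|z-z'\|^2/\theta^2)$.

**Lemma 15** (Tropp 2012). *Let $A$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $1/L$, with $\mathbb EA=I$. Then $\Pr[\lambda_{\min}(A)\le1/2]\le re^{-L/8}$.*
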